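# The Exact Threshold for One-Channel Incremental Gap Robustness with a Stable Time-Invariant Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Khong and Sepulchre recently gave a one-channel robust stability theorem in the incremental directed gap and built a homotopy-based scaled relative graph (SRG) separation theorem on it. Both results place a second-order assumption on the controller, and the authors anticipated that stability of the controller would suffice for the separation theorem. We determine how far the assumption can be relaxed in the robustness theorem. To each stable time-invariant controller $C$ we attach a number $\sigma(C)$. All loops of incremental gain at most $q$ have a positive margin if and only if $q\sigma(C)<1$; otherwise, stability can be lost at gap zero. Under fading memory, $\sigma(C)$ vanishes only for linear controllers. For every nonlinear stable time-invariant controller with fading memory, we also construct time-varying plants that refute the anticipated relaxation of the SRG theorem, with separation imposed for $\tau\in(0,1]$ as in its statement. Finally, we give an explicit margin that is optimal for all admissible values of its parameters.

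## I. Introduction

The scaled relative graph (SRG) [2], [3] records the incremental gain and phase of a nonlinear system as a subset of the complex plane. For stable open-loop systems, separation of two SRGs along a scaling homotopy certifies feedback stability [3]–[5]. Chen, Khong and Sepulchre [1] extend this approach to unbounded plants by using homotopies that are continuous in an incremental directed gap $\delta_{\rm I}$. Their main tool is a robustness theorem for loops with a single external input, modeled on the two-channel theory of Georgiou and Smith [6].

In [1], both results require the controller to have a "second-order incremental gain". The authors regard this requirement as technical and anticipate that, in the SRG theorem, ordinary stability can replace it. As we observe below, the requirement forces the controller to be linear. The question is therefore which nonlinear controllers the method can accommodate.

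This paper gives three results.

1. For each stable time-invariant controller, we find the exact closed-loop gain at which one-channel robustness is lost (Theorem 1). Under fading memory, the assumption of [1] is necessary for all stable loops to be robust.
2. For every nonlinear stable time-invariant controller with fading memory, we construct a homotopy that meets all the other hypotheses of [1, Theorem 2] and ends in an unbounded loop (Theorem 2). The construction uses the fact that separation is required there only for $\tau\in(0,1]$.
3. We give an optimal margin for nonlinear stable controllers under a small-gain condition on their deviation from linearity (Theorem 3). For linear controllers of gain $L$, it improves the factor $1/(2+L)$ of [1] to $1/\sqrt{1+L^2}$.

Apart from [1], the closest work is that of Barbara, Wang, Megretski and Manchester [7]. They show by example that disturbances can destroy incremental stability in a nonlinear Youla loop, and they recover it by bounding the Lipschitz constant of the Youla parameter. Our converse applies to every stable time-invariant controller, is exact, and concerns perturbations in the gap.

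Several ingredients are classical. We use the nonlinear parametrization of Desoer and Liu [8] and an elementary form of Lance's causal interpolation [9]. Repeating a signal at widely spaced times is standard in converse small-gain arguments under fading memory [10]. The number $\sigma$ is in the spirit of the modified gains of [10], [11], and the condition $\sigma=0$ is analogous to Ringrose's criterion for the radical of a nest algebra [12].

Section II fixes notation. Section III introduces two measures of nonlinearity and recalls the statements of [1]. Section IV contains the results and examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation and Preliminaries

### A. Signals and Systems

Let $\mathcal L_2$ be the space of square-integrable $\mathbb R^n$-valued signals on $[0,\infty)$, with norm $\|\cdot\|$, and let $\mathcal L_{2e}$ be its extended space. Write $u_T$ for the truncation of $u$ to $[0,T]$, and put $\|u\|_T=\|u_T\|$.

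A *system* is a causal map $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. It is *bounded* if it maps $\mathcal L_2$ into itself with finite gain. It is *stable* if it is also Lipschitz on $\mathcal L_2$, and its Lipschitz constant is the incremental gain $\|P\|_{\rm I}$. By causality, the same Lipschitz bound holds on $\mathcal L_{2e}$ in every $\|\cdot\|_T$. A system is *time-invariant* if it commutes with right shifts.

A stable system $C$ has *fading memory* if there is a function $\mu$, with $\mu(r)\to0$ as $r\to\infty$, such that
$$\|(Cy-Cy')\mathbf 1_{(t+r,\infty)}\|\le\mu(r)\|y-y'\| \tag{1}$$
whenever $t,r\geq0$ and $y,y'\in\mathcal L_2$ agree on $(t,\infty)$. Examples include static Lipschitz maps, stable systems with finite memory, and convolutions with integrable kernels.

The set $\mathrm{SRG}(P)$ consists of the numbers $(\|\Delta y\|/\|\Delta u\|)e^{\pm j\angle(\Delta u,\Delta y)}$. Here $(\Delta u,\Delta y)$ ranges over differences of two $\mathcal L_2$ input-output pairs of $P$ with $\Delta u\ne0$ and $\Delta y\ne0$. Exchanging input and output gives $\mathrm{SRG}^\dagger(P)$.

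### B. The Incremental Directed Gap

An *increment* of $P$ is a pair $(u'-u,Pu'-Pu)$ with $u,u'\in\mathcal L_{2e}$. We call $Pu$ its *base*. Let $\mathcal I_T(P)$ be the set of increments truncated at $T$. The incremental directed gap of [1] is
$$\delta_{\rm I}(P_0,P_1)=\limsup_{T\to\infty}\ \sup_{0\ne w\in\mathcal I_T(P_1)}\ \inf_{0\ne v\in\mathcal I_T(P_0)}\frac{\|w-v\|}{\|v\|}.$$
If $\mathcal I_T(P_0)$ and $\mathcal I_T(P_1)$ have the same closure for every $T$, the gap vanishes in both directions.

### C. Feedback Stability

The loop $P\,\#\,C$ is given by
$$u=d_1+C(y+d_2),\qquad y=Pu.$$
**Unless stated otherwise, $d_2=0$.** The loop is *well-posed* if it has a unique solution in $\mathcal L_{2e}$ for each $d_1\in\mathcal L_{2e}$, depending causally on $d_1$. It is *well-posed in both channels* if the same holds for all $(d_1,d_2)$. A well-posed loop is *bounded* or *stable* if the map $d_1\mapsto(u,y)$ is.

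The *gain* of a stable loop will mean the incremental gain of $d_1\mapsto y$. Its *margin* is
$$\rho(P_0,C)=\inf\{\delta_{\rm I}(P_0,P_1): P_1\,\#\,C\text{ is well-posed and not stable}\}.$$

## III. Second Differences of a Nonlinear Controller

### A. Definitions

Throughout, $C\ne0$ is stable and $L=\|C\|_{\rm I}$. Put
$$D(x;h)=C(x+h)-Cx,\qquad E(x,x';h)=D(x';h)-D(x;h).$$
The map $h\mapsto D(x;h)$ is $L$-Lipschitz in every $\|\cdot\|_t$. In a loop, a plant increment $(a,h)$ with base $x$ corresponds to
$$\Delta d_1=a-D(x;h). \tag{2}$$

**Definition 1.** The *defect* of $C$ is
$$\nu(C)=\sup\frac{\|E(x,x';h)\|_T}{\|h\|_T}\in[0,2L],$$
where the supremum is over $x,x',h\in\mathcal L_{2e}$ and $T$ with $\|h\|_T>0$.

The *persistent defect* $\sigma(C)$ is the supremum of those $\gamma\ge0$ for which the following holds. For every $\epsilon>0$, there are $x,x',h,T$ with $\|h\|_T>0$ and
$$\gamma\|h\|_t\le\|E(x,x';h)\|_t+\epsilon\|h\|_T\qquad\text{for all }t\in[0,T]. \tag{3}$$

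Inequality (3) is preserved when $\gamma$ and $\epsilon$ are increased by the same amount. Hence the admissible values of $\gamma$ form the closed interval $[0,\sigma(C)]$. Taking $t=T$ shows that $\sigma(C)\le\nu(C)$. For a scalar static map, $\nu$ is the length of the smallest interval containing its slopes.

### B. Existing Results and Motivation

Assumption 1 of [1] asks for a constant $L'$ such that
$$\|(Cu_1-Cu_2)-(Cv_1-Cv_2)\|_T\le L'\|(u_1-u_2)-(v_1-v_2)\|_T \tag{A}$$
for all inputs and all $T$. Under (A), [1, Theorem 5(ii)] gives
$$\rho(P_0,C)\ge\frac1{(2+L')\beta} \tag{4}$$
for every stable loop $P_0\,\#\,C$, where $\beta$ is the incremental gain of $d_1\mapsto(u,y)$.

Again under (A), [1, Theorem 2] asserts that $P_1\,\#\,C$ is stable if there is a family $(P_\tau)_{\tau\in[0,1]}$ with the following properties.

- **(H1)** $\delta_{\rm I}(P_\tau,P_{\tau'})\to0$ as $|\tau-\tau'|\to0$.
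- **(H2)** $P_0\,\#\,C$ is stable.
- **(H3)** Every $P_\tau\,\#\,C$ is well-posed.
- **(H4)** $\inf_{\tau\in(0,1]}\operatorname{dist}\big(\mathrm{SRG}(P_\tau),\mathrm{SRG}^\dagger(C)\big)>0$.

We use neither result in our proofs. The next proposition relates (A) to Definition 1.

**Proposition 1.** *Let $C$ be stable.*

1. *Condition (A), the equality $\nu(C)=0$, and linearity of $C$ are equivalent.*
2. *If $C$ is time-invariant and has fading memory, then $\sigma(C)=\nu(C)$.*

*Proof.* Taking $u_1-u_2=v_1-v_2$ in (A) gives $\nu(C)=0$. If $\nu(C)=0$, then $C(x+h)-Cx=Ch$. Thus $C$ is additive and, being continuous in each $\|\cdot\|_T$, linear. A stable linear system satisfies (A) with $L'=L$. Part 2 is proved in Appendix B. ∎

## IV. Limits of One-Channel Feedback Stability Analysis

### A. The Exact Threshold

**Theorem 1 (Robustness threshold).** *Let $C$ be stable and let $q>0$.*

1. *If $q\sigma(C)<1$, there is $\rho_0>0$, depending only on $C$ and $q$, such that $\rho(P_0,C)\ge\rho_0$ whenever $P_0\,\#\,C$ is stable with gain at most $q$.*
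2. *If $C$ is time-invariant and $q\sigma(C)\ge1$, there are systems $P_0,P_1$ with*
$$\delta_{\rm I}(P_0,P_1)=\delta_{\rm I}(P_1,P_0)=0$$
*such that $P_0\,\#\,C$ is stable with gain at most $q$ and $P_1\,\#\,C$ is not stable. Both loops are well-posed in both channels.*

*Proof.* See Appendices A and D. ∎

The plants in part 2 are time-varying, as [1] permits. Theorem 1 and Proposition 1 immediately give the following.

**Corollary 1.** *Let $C$ be stable and time-invariant. Every stable loop $P_0\,\#\,C$ has a positive margin if and only if $\sigma(C)=0$. If $C$ also has fading memory, this holds if and only if $C$ satisfies (A), that is, if and only if $C$ is linear.*

For a nonlinear controller in the latter class, then, no positive constant can take the place of $1/(2+L')$ in (4).

### B. SRG Separation

One might hope that SRG separation excludes the perturbations in Theorem 1. Condition (H4) does not prevent a loss of stability at gap zero.

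**Theorem 2 (Failure of the relaxed separation theorem).** *Let $C$ be stable, time-invariant and nonlinear, with fading memory. Let $q>2/\nu(C)$ and $0<\epsilon<1/L$. There are systems $P_0$ and $H$ such that the family $P_\tau=P_0+\tau H$ has the following properties.*

1. *$\delta_{\rm I}(P_\tau,P_{\tau'})=0$ for all $\tau,\tau'\in[0,1]$.*
2. *$P_0\,\#\,C$ is stable with gain at most $q$.*
3. *Every $P_\tau\,\#\,C$ is well-posed in both channels.*
4. *$\emptyset\ne\mathrm{SRG}(P_\tau)\subset\{|z|\le\epsilon\}$ for $\tau\in(0,1]$, while $\mathrm{SRG}^\dagger(C)\subset\{|z|\ge1/L\}$.*
5. *$P_\tau\,\#\,C$ is unbounded for every $\tau\in(0,1]$.*

*In particular, (H1)–(H4) hold and $P_1\,\#\,C$ is not stable.*

*Proof.* See Appendix D. ∎

Thus (A) cannot be replaced by stability in [1, Theorem 2], and no nonlinear time-invariant controller with fading memory can be admitted.

Theorem 2 addresses that theorem as stated, with $\tau\in(0,1]$ in (H4). The discussion following the theorem in [1] speaks of $\tau\in[0,1]$. We do not claim separation at $\tau=0$, and Theorem 2 does not decide the variant in which it is also required. Theorem 1 involves no separation hypothesis and is unaffected by this distinction.

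### C. The Optimal Margin

**Theorem 3 (Optimal margin).** *Let $C$ be stable with $L=\|C\|_{\rm I}$ and $\nu=\nu(C)$. Let $P_0\,\#\,C$ be stable with gain at most $q$, where $q\nu<1$, and let $\beta$ be as in (4). Then*
$$\rho(P_0,C)\ge\frac{1-q\nu}{\sqrt{1+L^2}\,\min\{\beta,\beta_*\}},\qquad \beta_*=\sqrt{q^2+(1-q\nu+qL)^2}. \tag{5}$$
*For all $L>0$, $\nu\in[0,2L]$ and $q>0$ with $q\nu<1$, equality holds, with $\beta\ge\beta_*$, for a scalar static controller and a first-order time-invariant plant. In that example, the margin is attained by a first-order linear time-invariant plant whose loop is unbounded.*

*Proof.* See Appendix A. ∎

When $\nu=0$, we have $\beta\le\beta_*$, so (5) reads $\rho\ge1/(\sqrt{1+L^2}\,\beta)$. This strictly improves (4), and the constant is best possible for every $L$.

### D. Illustrative Examples

**Example 1 (Cancelling a nonlinearity).** Let $Cy=A\sin y$ with $A>0$, so that $\sigma(C)=\nu(C)=2A$. With zero initial states, consider
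$$P_0:\ \dot y=-y-A\sin y+u,\qquad P_1:\ \dot y=-y+A\sin y+u.$$
For either plant, the outputs are all locally $H^1$ functions vanishing at $0$. The increment of $P_1$ with base $x$ and output difference $h$ is
$$\big(\dot h+h-A[\sin(x+h)-\sin x],\ h\big).$$
The increment of $P_0$ with base $x+\pi\min\{t/\eta,1\}$ and the same $h$ differs from this by at most $2A\|h\|_\eta$ in norm. Letting $\eta\to0$, and then exchanging the plants, shows that both gaps vanish.

The nominal loop is $\dot y=-y+d_1$, which has gain $1$. The perturbed loop is $\dot y=-y+2A\sin y+d_1$. For $A<1/2$, it is stable by Theorem 1. For $A>1/2$, a compactly supported input drives it to a nonzero equilibrium, so it is unbounded. The transition occurs at $q\sigma(C)=1$.

For $A>1/2$, an arbitrarily small gain error also destroys stability. Replace $P_0$ by $(1+1/k)P_0$, with $k$ odd. The loop becomes $\dot x=\psi(x)+d_1$, where
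$$\psi(x)=-x-A\sin x+A\sin((1+1/k)x).$$
Since $\psi'(k\pi)>2A-1>0$ and $\psi(x)\to-\infty$ as $x\to\infty$, the function $\psi$ is not injective. Two inputs that agree after time $1$ can therefore hold the state at different equilibria, which rules out stability.

**Example 2 (A nonlinear controller with $\sigma=0$).** Fading memory cannot be omitted from the second assertion of Corollary 1. For scalar $y$, extended by zero to negative times, let $\bar y(t)=\int_{t-1}^t y$ and
$$(Cy)(t)=\max\big\{0,\min\{\bar y(t)-1,\ 2-\|y\|_t\}\big\}.$$
This system is time-invariant. It is nonzero with bounded amplitude, hence nonlinear. Because $\|\bar y\|_t\le\|y\|_t$, each output vanishes outside a set of measure at most $4$. Also, $|(Cy-Cy')(t)|\le\|y-y'\|_t$. Hence $\|C\|_{\rm I}\le\sqrt8$.

The signal $E=E(x,x';h)$ satisfies $|E(t)|\le2\|h\|_t$ and vanishes outside a set $\Omega$ of measure at most $16$. Thus (3) implies
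$$\gamma^2\|h\|_t^2\le8\int_{\Omega\cap[0,t]}\|h\|_r^2\,dr+2\epsilon^2\|h\|_T^2.$$
For $\gamma>0$, Gronwall's inequality gives $\gamma^2\le2\epsilon^2e^{128/\gamma^2}$, which fails for small $\epsilon$. So $\sigma(C)=0$, and every stable loop with this controller has a positive margin although (A) fails.

## V. Conclusion

For a stable time-invariant controller, one-channel robustness of all loops with gain at most $q$ is equivalent to $q\sigma(C)<1$. Under fading memory, the linearity implicit in [1] cannot be removed from its robustness theorem, nor from its SRG theorem as stated. Robustness holds for nonlinear controllers when $q\nu(C)<1$, with the optimal margin (5).

## Appendix

We first prove the positive results and the optimality of (5). We then derive two consequences of fading memory and construct the plant used in both converse theorems.

### A. Proofs of Theorem 1(1) and Theorem 3

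Put $\kappa=\sqrt{1+L^2}$. The following perturbation argument is in the style of [6].

**Lemma 1.** *Suppose that*
$$\|(a,h)\|_T\le b\,\|a-D(x';h)\|_T \tag{6}$$
*for all increments $(a,h)$ of $P_0$, all $x'\in\mathcal L_{2e}$ and all $T$. Then $\rho(P_0,C)\ge1/(b\kappa)$.*

*Proof.* Let $P_1\,\#\,C$ be well-posed, with $\delta_{\rm I}(P_0,P_1)<\alpha<1/(b\kappa)$. Take two trajectories of this loop, with plant increment $w\ne0$ and base $x'$. For all large $T$, there is an increment $v$ of $P_0$ with $\|w-v\|_T\le\alpha\|v\|_T$.

The map $(a,h)\mapsto a-D(x';h)$ is $\kappa$-Lipschitz, and by (2) it sends $w$ to $\Delta d_1$. Hence (6) gives $\|v\|_T\le b\|\Delta d_1\|_T+b\kappa\alpha\|v\|_T$. It follows that
$$\|w\|_T\le\frac{(1+\alpha)b}{1-b\kappa\alpha}\|\Delta d_1\|_T.$$
Let $T\to\infty$. Comparison with the zero trajectory gives boundedness, and the general inequality gives stability. ∎

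In the next two proofs, $(a,h)$ is an increment of $P_0$ with base $x$, the signal $x'$ is arbitrary, and $r=\|a-D(x';h)\|_T$. Note that $\|a\|_T\le r+L\|h\|_T$.

*Proof of Theorem 1(1).* Since $1/q>\sigma(C)$, there is $\epsilon>0$, depending only on $C$ and $q$, for which (3) with $\gamma=1/q$ has no solution with $\|h\|_T>0$. By (2), for $t\le T$,
$$q^{-1}\|h\|_t\le\|a-D(x;h)\|_t\le\|E(x,x';h)\|_t+r.$$
Therefore $\|h\|_T\le r/\epsilon$. So (6) holds with $b=1+(1+L)/\epsilon$, and Lemma 1 applies. ∎

*Proof of Theorem 3.* Let $r_0=\|a-D(x;h)\|_T$. Then $\|h\|_T\le qr_0$ and $r_0\le r+\nu\|h\|_T$, so $r_0\le r/(1-q\nu)$. Consequently,
$$\|(a,h)\|_T\le\frac{\beta r}{1-q\nu},\qquad \|h\|_T\le\frac{qr}{1-q\nu},\qquad \|a\|_T\le\frac{(1-q\nu+qL)r}{1-q\nu}.$$
Thus (6) holds with $b=\min\{\beta,\beta_*\}/(1-q\nu)$, which proves (5).

For optimality, let $C$ be the static map $\varphi$ with $\varphi(y)=Ly$ for $y\ge0$ and $\varphi(y)=(L-\nu)y$ for $y<0$. It has incremental gain $L$ and defect $\nu$. Define
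$$P_0:\ \dot y=-y+q(u-\varphi(y)),\qquad y(0)=0.$$
The loop is $\dot y=-y+qd_1$, which has gain $q$.

Put $k=1/q+L-\nu>L$, and let $G:a\mapsto h$ be the linear system $\dot h=q(a-kh)$, $h(0)=0$. Trajectories of $G$ with nonpositive output are trajectories of $P_0$. Every output $h$ of $G$ is the difference of the nonpositive outputs $\min\{h,0\}$ and $\min\{-h,0\}$. Hence every trajectory of $G$ is an increment of $P_0$.

Let the graph of $P_1$ be the image of the graph of $G$ under
$$M=I-\lambda\begin{bmatrix}1\\-L\end{bmatrix}\begin{bmatrix}k&1\end{bmatrix},\qquad \lambda=\frac{k-L}{\kappa^2(1+k^2)}.$$
Explicitly, $u=(1-\lambda k)a-\lambda h$ and $y=\lambda Lk\,a+(1+\lambda L)h$. Since $\lambda k\kappa^2<1$, this defines a first-order linear time-invariant system. Moreover,
$$\delta_{\rm I}(P_0,P_1)\le\|M-I\|=\frac{k-L}{\kappa\sqrt{1+k^2}}=\frac{1-q\nu}{\kappa\beta_*}.$$

As a function of $a$, the quantity $d_1=u-\varphi(y)$ has slopes at least $1-\lambda k\kappa^2>0$. So $a$ is a Lipschitz function of $(h,d_1)$, and $P_1\,\#\,C$ is well-posed.

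Finally, take $h=\min\{t,1\}$ and $a=kh+\dot h/q$. For $t>1$,
$$\begin{bmatrix}u\\y\end{bmatrix}=M\begin{bmatrix}k\\1\end{bmatrix}=\frac{1+kL}{\kappa^2}\begin{bmatrix}L\\1\end{bmatrix}.$$
Thus $d_1$ vanishes after time $1$, while $y\notin\mathcal L_2$. The loop is unbounded, so $\rho(P_0,C)\le(1-q\nu)/(\kappa\beta_*)$. Together with (5), this forces equality and $\beta\ge\beta_*$. ∎

### B. Consequences of Fading Memory

Let $\mathcal X$ be the set of signals in $\mathcal L_{2e}$ that vanish on $[0,1]$. In this subsection, $C$ is time-invariant with fading memory, and $0<\nu_1<\nu(C)$.

By Definition 1, there are numbers $R,\Theta,\eta>0$ and signals $\xi_0,\xi_1,g,\ell$ supported in $[0,R]$, with $\|g\|=\|\ell\|=1$, such that
$$\langle\ell,E(\xi_0,\xi_1;\Theta g)\rangle\ge(\nu_1+3\eta)\Theta. \tag{7}$$
Put $B=\|\xi_0\|+\|\xi_1\|+\Theta$, $t_1=1$ and $\mu_1=0$. For $k\ge2$, set $t_k=t_{k-1}+R+r_k$, with $r_k$ so large that $\mu_k=\mu(r_k)$ satisfies
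$$4\mu_kB\sqrt k\le\eta\Theta. \tag{8}$$
In particular, $2\mu_k\sqrt k\le\eta$.

Call $[t_k,t_k+R]$ the $k$th *block*, and write $\xi^k$ for $\xi$ shifted right by $t_k$. If $p,p'$ are supported in earlier blocks, then (1) gives
$$|\langle\ell^k,C(p+\xi^k)-C(p'+\xi^k)\rangle|\le\mu_k\|p-p'\|. \tag{9}$$
Time invariance gives $\langle\ell^k,C\xi^k\rangle=\langle\ell,C\xi\rangle$. By causality, inputs in later blocks do not affect these inner products.

*Proof of Proposition 1(2).* The case $\nu(C)=0$ is immediate. Otherwise, take
$$x=\sum_{k\le N}\xi_0^k,\qquad x'=\sum_{k\le N}\xi_1^k,\qquad h=\Theta\sum_{k\le N}g^k,\qquad T=t_N+R.$$
Before block $k$, each of the four inputs in $E=E(x,x';h)$ has norm at most $B\sqrt k$. Hence (7)–(9) give $\langle\ell^k,E\rangle\ge\nu_1\Theta$ for $k\le N$.

If exactly $k$ blocks are complete at time $t\le T$, then $\|E\|_t\ge\nu_1\Theta\sqrt k$ and $\|h\|_t\le\Theta(\sqrt k+1)$. So (3) holds with $\gamma=\nu_1$ and $\epsilon=\nu_1/\sqrt N$. Let $N\to\infty$, and then let $\nu_1\uparrow\nu(C)$. ∎

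Now put $m=\sum_{k\ge1}g^k\in\mathcal X\setminus\mathcal L_2$ and $c_0=\min\{\Theta,\eta\Theta/(2L)\}$.

**Lemma 2.** *For every $a\in\mathcal L_{2e}$ and $c\in(0,c_0]$, there is $x\in\mathcal X$ such that*
$$c\|m\|_t\le\frac2{\nu_1}\|a-D(x;cm)\|_t+c\qquad\text{for all }t\geq0.$$

*Proof.* We choose $x$ block by block. Its $k$th piece will be $(\xi_i+\theta g)^k$ for some $i\in\{0,1\}$ and $\theta\in[0,\Theta]$. Let $p$ be the part chosen before block $k$, so that $\|p\|\le B\sqrt k$. The function
$$\psi(\theta)=\big\langle\ell^k,\ C(p+(\xi_1+\theta g)^k)-C(p+(\xi_0+\theta g)^k)\big\rangle$$
is $2L$-Lipschitz. By (7)–(9), $\psi(\Theta)-\psi(0)\ge(\nu_1+2\eta)\Theta$.

With $N=\lfloor\Theta/c\rfloor\ge1$, we obtain
$$\psi(Nc)-\psi(0)\ge(\nu_1+2\eta)\Theta-2Lc\ge(\nu_1+\eta)Nc.$$
Hence some $\theta\in\{0,c,\dots,(N-1)c\}$ satisfies $\psi(\theta+c)-\psi(\theta)\ge(\nu_1+\eta)c$. For this $\theta$, let
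$$b_i=\big\langle\ell^k,D(p+(\xi_i+\theta g)^k;cm)\big\rangle,\qquad i=0,1.$$
By (9), deleting the earlier blocks of $cm$ changes each $b_i$ by at most $\mu_kc\sqrt k$. Therefore
$$b_1-b_0\ge\psi(\theta+c)-\psi(\theta)-\eta c\ge\nu_1c.$$
Choose $i$ with $|\langle\ell^k,a\rangle-b_i|\ge\nu_1c/2$. This fixes the $k$th piece of $x$.

If exactly $k$ blocks are complete at time $t$, then $\|a-D(x;cm)\|_t\ge\nu_1c\sqrt k/2$ and $\|m\|_t\le\sqrt k+1$. The claim follows. ∎

### C. A Universal Nominal Plant

For $q>0$, let $\mathcal K_q$ be the set of pairs $(a,h)\in\mathcal L_{2e}\times\mathcal X$ for which some $x\in\mathcal X$ satisfies
$$\|h\|_t\le q\|a-D(x;h)\|_t\qquad\text{for all }t\ge0. \tag{10}$$
We construct one plant whose increments are dense in $\mathcal K_q$ on every finite horizon. The input on $[0,1]$ selects which increment the plant reproduces.

Fix unit-norm signals $e$ and $f$ supported in $[0,1]$ and $[1,2]$, respectively, and put $\chi(u)=\langle e,u\rangle$. Given a system $P_0$ and a map $F:\mathbb R\to\mathcal X$ with $F(0)=0$, define the system
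$$P^Fu=P_0u+F(\chi(u)).$$

**Lemma 3.** *Let $C$ be stable, $0<\epsilon\le q$ and $s_0>0$. There are a system $P_0$, with outputs in $\mathcal X\cap\mathcal L_2$, and a map $Z:\mathbb R\to\mathcal X$ with $Z(0)=0$, such that the following hold.*

- **(a)** *Every $P^F\,\#\,C$ is well-posed in both channels, and $P_0\,\#\,C$ is stable with gain at most $q$.*
- **(b)** *If $\chi(u)\le s_0$, then $P_0u=\epsilon\min\{\chi(u),0\}f$. If $\chi(u)\ge s_0$, then $\|P_0u\|\le\epsilon(\chi(u)-s_0)$.*
- **(c)** *All increments of $P_0$ and of $P^Z$ belong to $\mathcal K_q$.*
- **(d)** *Given $(a,h)\in\mathcal K_q$, $x'\in\mathcal X$ and $T>0$, there are inputs $u_j,u_j'$ with $\chi(u_j),\chi(u'_j)>s_0$ and $Z(\chi(u_j))=Z(\chi(u'_j))$ such that, in $\|\cdot\|_T$,*
$$u'_j-u_j\to a,\qquad P_0u'_j-P_0u_j\to h,\qquad P^Zu_j\to x'.$$

*Proof.* We proceed in four steps.

*Step 1: Causal interpolation.* Let $w\in\mathcal L_2$ and $h\in\mathcal X\cap\mathcal L_2$ satisfy $\|h\|_t\le q\|w\|_t$ for all $t$. If $h=0$, put $\Phi=0$. Otherwise, fix $N\ge2$ and put $W=\|w\|^2/N$. Choose $0=\theta_0<\dots<\theta_N=\infty$ with $\|w\|_{\theta_i}^2=iW$, and let
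$$\theta_i'=\sup\{t:\|h\|_t^2\le iq^2W\}\in[\theta_i,\infty].$$
For $1\le i<N$, let $w^{(i)}$ be the restriction of $w$ to $(\theta_{i-1},\theta_i)$, and let $h^{(i)}$ be the restriction of $h$ to $(\theta'_i,\theta'_{i+1})$. Each family is orthogonal, with $\|w^{(i)}\|^2=W$ and $\|h^{(i)}\|^2\le q^2W$. Define
$$\Phi d=\sum_{i=1}^{N-1}\operatorname{sat}\big(\langle w^{(i)},d\rangle/W\big)\,h^{(i)},$$
where $\operatorname{sat}$ clips to $[0,1]$. By Bessel's inequality, $\Phi$ is $q$-Lipschitz. It takes values in $\mathcal X$ and satisfies
$$\Phi0=0,\qquad\|\Phi d\|\le\|h\|,\qquad\|\Phi w-h\|\le q\|w\|/\sqrt N.$$
It is also *stepwise causal*: its output on $[0,\theta_{i+1})$ depends only on its input on $[0,\theta_i)$.

*Step 2: The closed-loop map.* Consider all quadruples $(x,z,h,w)\in(\mathcal X\cap\mathcal L_2)^3\times\mathcal L_2$ with $\|h\|_t\le q\|w\|_t$ for all $t$. This set is separable, so it contains a sequence $(x_j,z_j,h_j,w_j)_{j\ge1}$ every tail of which is dense. By Step 1, choose $\Phi_j$ with $\|\Phi_jw_j-h_j\|\le1/j$. Put
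$$B_j=\|x_j\|+\|h_j\|+(1+qL)\|z_j\|.$$

Choose points $s_j$ and trapezoidal functions $\lambda_j:\mathbb R\to[0,1]$, whose supports are disjoint compact intervals tending to $+\infty$, such that

- $\lambda_j=1$ on $[s_j-\|w_j\|,s_j+\|w_j\|]$;
- $B_j\operatorname{Lip}(\lambda_j)\le q/j$;
- $\operatorname{supp}\lambda_j\subset(s_0+B_j/\epsilon,\infty)$.

Define $Z(s)=\sum_j\lambda_j(s)z_j$ and
$$Qd=\epsilon\min\{\chi(d),0\}f+\sum_j\lambda_j(\chi(d))\big[x_j+(1-\tfrac1j)\Phi_j(d-s_je)\big].$$
The map $Q$ is causal, takes values in $\mathcal X\cap\mathcal L_2$, and satisfies $Q0=0$. We claim that
$$\|Qd'-Qd\|_t+(1+qL)\|Z(\chi(d'))-Z(\chi(d))\|_t\le q\|d'-d\|_t. \tag{11}$$

First take $d,d'\in\mathcal L_2$ and $t=\infty$. If $\chi(d)$ and $\chi(d')$ both lie in $\operatorname{supp}\lambda_j$, the left side is at most
$$\big[B_j\operatorname{Lip}(\lambda_j)+(1-1/j)q\big]\|d'-d\|\le q\|d'-d\|.$$
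If both lie in the closure of one complementary interval, it is at most $\epsilon\|d'-d\|$. The segment from $d$ to $d'$ splits into finitely many pieces of these two kinds, and summing proves the claim for $t=\infty$. For $t\ge1$, apply this to $d_t,d'_t$ and use causality. For $t<1$, the left side vanishes.

*Step 3: The plant and well-posedness.* For any causal map $\Psi$ on $\mathcal L_{2e}$, the equation $y=Q(\Psi y)$ has exactly one solution. Indeed, $y$ must lie in $\mathcal X$, so $\chi(\Psi y)=\chi(\Psi0)$. This fixes all coefficients in $Q$, and at most one $\lambda_j$ is nonzero. Stepwise causality of that $\Phi_j$ then determines $y$ on finitely many successive intervals. The same recursion shows that $y$ depends causally on any signals that enter $\Psi$ causally.

Define $P_0u$ as the solution of $y=Q(u-Cy)$. Since $Cy\in\mathcal X$, we have $\chi(u-Cy)=\chi(u)$. Statement (b) now follows from the choice of supports.

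In the loop $P^F\,\#\,C$ with both external inputs, the plant output vanishes on $[0,1]$. Hence $\chi(u)$ equals $s:=\chi(d_1+Cd_2)$. With $y^0=P_0u$, the loop equations reduce to
$$y^0=Q\big(d_1+C(y^0+F(s)+d_2)-Cy^0\big).$$
This has a unique solution, which is causal in $(d_1,d_2)$. For $F=0$ and $d_2=0$, the solution is $y=Qd_1$, with $u=d_1+CQd_1$. Together with (11), this proves (a).

*Step 4: The increments.* Let $(a,h)$ be the increment of $P_0$ between inputs $u$ and $u'$, with base $x$. Put $z=Z(\chi(u'))-Z(\chi(u))$. By (2) and (11),
$$\|h\|_t+(1+qL)\|z\|_t\le q\|a-D(x;h)\|_t\le q\|a-D(x;h+z)\|_t+qL\|z\|_t.$$
Thus $(a,h)$ and $(a,h+z)$ both satisfy (10), which proves (c).

For (d), let $x$ be as in (10) and put $w=a-D(x;h)$. Pass to a subsequence along which
$$(x_j,z_j,h_j,w_j)\to(x_T,(x'-x)_T,h_T,w_T).$$
Let $u_j$ and $u_j'$ be the plant inputs in $P_0\,\#\,C$ for the external inputs $s_je$ and $s_je+w_j$. Both values of $\chi$ lie in the interval where $\lambda_j=1$. They therefore exceed $s_0$, and $Z$ equals $z_j$ at both. Writing $\hat h_j=(1-1/j)\Phi_jw_j$, we have
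$$P^Zu_j=x_j+z_j,\qquad P_0u_j'-P_0u_j=\hat h_j,\qquad u'_j-u_j=w_j+D(x_j;\hat h_j).$$
Since $\hat h_j\to h_T$ and $C$ is Lipschitz, the three limits in (d) follow. ∎

### D. Proofs of Theorem 1(2) and Theorem 2

*Proof of Theorem 1(2).* Apply Lemma 3 with $\epsilon=q$ and $s_0=1$, and put $P_1=P^Z$. Part (a) gives well-posedness and nominal stability. By (c) and (d), both $\mathcal I_T(P_0)$ and $\mathcal I_T(P_1)$ are dense subsets of $\{v_T:v\in\mathcal K_q\}$. Hence both gaps vanish.

Suppose that $P_1\,\#\,C$ is stable with gain $q_1$. Applying (2) to the inputs in (d) and taking limits gives
$$\|h\|_T\le q_1\|a-D(x';h)\|_T \tag{12}$$
for all $(a,h)\in\mathcal K_q$, $x'\in\mathcal X$ and $T>0$.

Let $\eta>0$. Since $1/q\le\sigma(C)$, there are $x,x',h,T$ satisfying (3) with $\gamma=1/q$ and with $\eta$ in place of $\epsilon$. By time invariance, we may shift these signals into $\mathcal X$. We may also truncate $h$ at $T$. Put $E=E(x,x';h)\in\mathcal X$ and
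$$\omega=\sqrt{2\eta\nu(C)+\eta^2}\,\|h\|_T,\qquad a=D(x';h)+\omega e.$$
For $1\le t\le T$, the bound $\|E\|_t\le\nu(C)\|h\|_T$ gives
$$\|a-D(x;h)\|_t^2=\|E\|_t^2+\omega^2\ge\big(\|E\|_t+\eta\|h\|_T\big)^2\ge q^{-2}\|h\|_t^2.$$
Since $h$ is supported in $[1,T]$, inequality (10) holds for all $t$. So $(a,h)\in\mathcal K_q$, and (12) yields
$$1\le q_1\sqrt{2\eta\nu(C)+\eta^2}.$$
This is false for small $\eta$. ∎

*Proof of Theorem 2.* By Proposition 1, $\nu(C)>0$. Choose $\nu_1\in(2/q,\nu(C))$. Decreasing $\epsilon$ only strengthens the conclusion, so we may assume that
$$\frac2{\nu_1}+\Big(2+\frac{2L}{\nu_1}\Big)\epsilon\le q. \tag{13}$$
Take $m$ and $c_0$ from Appendix B. Apply Lemma 3 with $s_0=c_0/\epsilon$, and set
$$Hu=\zeta(\chi(u))\,m,\qquad \zeta(s)=\min\{\max\{\epsilon s,0\},c_0\}.$$
Statements 2 and 3 follow from Lemma 3(a).

*Step 1: Every increment of $P_\tau$ lies in $\mathcal K_q$.* The set $\mathcal K_q$ is symmetric, because $D(x+h;-h)=-D(x;h)$. We may therefore label the inputs so that $s=\chi(u)\le s'=\chi(u')$. The increment is $(a,h)$, where
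$$a=u'-u,\qquad h=h^0+cm,\qquad h^0=P_0u'-P_0u,\qquad c=\tau(\zeta(s')-\zeta(s)).$$
If $c=0$, Lemma 3(c) applies.

Otherwise, $0<c\le\min\{c_0,\epsilon(s'-s)\}$, and necessarily $s<s_0$ and $s'>0$. Lemma 3(b) then gives
$$\|h^0\|\le\epsilon\max\{-s,0\}+\epsilon\max\{s'-s_0,0\}\le\epsilon(s'-s).$$
Choose $x$ by Lemma 2 and put $r(t)=\|a-D(x;h)\|_t$. Then
$$\|h\|_t\le\|h^0\|+\frac2{\nu_1}\big(r(t)+L\|h^0\|\big)+c\le\frac2{\nu_1}r(t)+\Big(2+\frac{2L}{\nu_1}\Big)\epsilon(s'-s).$$
For $t\ge1$, we have $s'-s=\langle e,a-D(x;h)\rangle\le r(t)$, so (13) gives $\|h\|_t\le qr(t)$. For $t<1$, we have $\|h\|_t=0$. Hence $(a,h)\in\mathcal K_q$.

*Step 2: The gaps vanish.* The inputs in Lemma 3(d) satisfy $Hu_j=Hu'_j=c_0m$. Their increments under $P_\tau$ and under $P_0$ are therefore equal. With Step 1, this shows that $\mathcal I_T(P_\tau)$ is a dense subset of $\{v_T:v\in\mathcal K_q\}$ for every $\tau$ and $T$. Statement 1 follows.

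*Step 3: Separation and unboundedness.* Let $\tau>0$. Since $P_0u\in\mathcal L_2$ and $m\notin\mathcal L_2$, the output $P_\tau u$ lies in $\mathcal L_2$ exactly when $\chi(u)\le0$. For such inputs, $P_\tau u=\epsilon\chi(u)f$. Thus $\mathrm{SRG}(P_\tau)$ is nonempty and contained in $\{|z|\le\epsilon\}$. Every point of $\mathrm{SRG}^\dagger(C)$ has modulus at least $1/L$, which proves statement 4.

Finally, the input $d_1=e$ gives $\chi(u)=1$, and hence $y\notin\mathcal L_2$. This proves statement 5. ∎
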